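\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\nn}[1]{\|#1\|_{\star}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}

\title{\textbf{Bootstrapping factor-augmented regressions with very weak factors or shrinking eigengaps}}
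\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Jiang and Yamagata (2026) prove that the residual bootstrap is consistent in factor-augmented regressions when the signal eigenvalues are well separated, grow faster than $N^{1/2}$, and leave a bias of order at most $T^{-1/2}$. We relax all three restrictions for each of their three targets. For the fixed population target, their rate and separation conditions are replaced by one condition: the smallest gap between signal eigenvalues, counting the gap to zero, dominates $T^{1/4}(1+N/T)$. The scaled bias may then diverge and rotation uncertainty may dominate the usual sampling error. Examples with $N=T$ show that the exponent $1/4$ is sharp, for factor strength and for separation. To pass this boundary we propose a chained wild bootstrap that uses a fixed number of principal component extractions per draw. With independent errors of unknown heteroskedasticity, separated eigenvalues and $N\asymp T$, it is consistent for the fixed target at every positive strength exponent.
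\end{abstract}

\noindent\textbf{Keywords.} Weak factors, Eigengap, Iterated bootstrap, Rotation uncertainty, Factor-augmented regression

\section{Introduction}

A forecaster with many predictors often summarizes them by a few principal components (PCs) and adds these to a regression. The model is $y_{t+h}=\gamma'f_t+\beta'w_t+\epsilon_{t+h}$, $t=1,\dots,T$, where $w_t$ holds $p$ observed regressors and the $r$ factors $f_t$ are seen only through a panel $x_{ti}=b_i'f_t+e_{ti}$, $i=1,\dots,N$. Least squares on the PCs and $w_t$ gives an estimator $\hat\delta=(\hat\gamma',\hat\beta')'$ that is biased by the factor estimation error. We ask how weak the factors can be, and how close their eigenvalues, before the bootstrap stops reproducing the distribution of $\hat\delta$.

\subsection{Weak factors, eigengaps, and existing bootstrap theory}

With strong factors, Bai and Ng (2006) obtain a centered normal limit if $\sqrt T/N\to0$, and Gon\c{c}alves and Perron (2014, 2020) show that the bootstrap captures the bias that appears when this ratio has a positive limit. Bai and Ng (2023) and Jiang, Uematsu and Yamagata (2023, 2024) allow signal eigenvalues $\lambda_k\asymp N^{\alpha_k}$. The last of these papers derives the bias relative to three targets, associated with two data-dependent rotations $\hat H$ and $\hat H_q$ and a population rotation $H$.

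The work closest to ours is Jiang and Yamagata (2026), henceforth JY. Their Theorem~2 gives bootstrap consistency for all three targets. It requires $\alpha_r>1/2$, $N^{1-\alpha_r}/\sqrt T\to0$, a finite limit for the scaled bias, and relative eigengaps bounded away from zero. They leave shrinking eigengaps open.

Weaker signals and small gaps have been studied for other estimands. Fan, Yan and Zheng (2024) and Choi and Yuan (2025) treat individual factors and loadings. Cheng, Wei and Chen (2021) and Agterberg (2023) treat linear forms of eigenvectors with small gaps, Xie and Zhang (2024) bootstrap eigenvector entries, and Liu, Wang and Wang (2026) describe the eigenvector bias caused by heteroskedasticity. These results do not give the bootstrap distribution of $\hat\delta$, for which the bias must be reproduced to within $o(T^{-1/2})$.

\subsection{The range of validity of the residual bootstrap}

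Our first contribution, Theorem~\ref{thm:main}, widens the range of JY's theorem without changing their procedure. Its high-level conditions allow dependent errors and are implied by theirs, and we verify them for the wild bootstrap throughout the wider range. The bootstrap population differs from the true one by a small relative error. Consistency therefore needs only the product of this error and the scaled bias to vanish, and the bias itself may diverge.

Our second contribution, Theorem~\ref{thm:sharp}, shows that the resulting exponent $1/4$ for the fixed target cannot be lowered.

\subsection{A chained bootstrap for weaker factors}

Our third contribution, Theorem~\ref{thm:chain}, is a bootstrap that remains consistent below this boundary. It resamples and refits $K$ times in succession and combines the successive estimation errors with binomial weights. Table~\ref{tab} compares the results.

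Iterated bias correction goes back to Hall and Martin (1988), and Heller and Jochmans (2026) use iteration to relax rate conditions in fixed-effect panels. A single draw at each inner level is used by Chang and Hall (2015) and Davidson and Troki\'c (2020). Our proof borrows from Koltchinskii and Zhilova (2021) the idea of writing the remaining bias as a mixed difference along a random homotopy. Their chain is parametric and Gaussian. Here each of the $NT$ errors has its own unknown distribution, and the residuals deteriorate along the chain. The new step is to show that fresh random signs move this deterioration almost entirely out of the directions to which PCs respond at first order.

\begin{table}[ht]
\centering
\caption{Sufficient conditions for bootstrap consistency when $N\asymp T$}\label{tab}
\begin{tabular}{llll}
\hline\hline
Target & JY, Theorem 2 & Theorem~\ref{thm:main} & Theorem~\ref{thm:chain}\\
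\hline
$H$ & $\alpha_r>1/2$ & $\nu>1/4$ & $\alpha_r>0$\\
$\hat H_q$ & $\alpha_r>1/2$ & $\alpha_r+\nu>1/2$ & $\alpha_r>0$\\
$\hat H$ & $\alpha_r>1/2$, $3\alpha_r\ge1+\alpha_1$ & $3\alpha_r+2\nu>1+\alpha_1$ & $2\alpha_r>\alpha_1$\\
\hline\hline
\end{tabular}

\smallskip
\parbox{0.9\textwidth}{\footnotesize Notes: The smallest eigengap is of order $N^\nu$, $0<\nu\le\alpha_r$. The entries for JY and Theorem~\ref{thm:chain} are for well-separated eigenvalues, in which case $\nu=\alpha_r$. Theorem~\ref{thm:chain} assumes independent errors.}
\end{table}

Sections~\ref{sec:model} and~\ref{sec:proc} set out the model and the procedures. Sections~\ref{sec:valid} and~\ref{sec:chain} state the results, and Section~\ref{sec:con} lists what remains open. All proofs are in the Appendix.

\medskip
\noindent\textbf{Notation.} The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and orders of matrices refer to the former. Column $l$ and row $t$ of $A$ are $A_l$ and $A_{t\cdot}$, and $\odot$ is the entrywise product. A Rademacher matrix has independent entries equal to $\pm1$ with equal probability. Limits are taken as $N,T\to\infty$ with $r$ and $p$ fixed and known, and $c,M$ are generic positive constants. Stochastic orders refer to the joint law of the data and the bootstrap draws, while $\Pro^\dag$ is conditional on the data. We write $A\prec a$, or $A=O_\prec(a)$, if $\|A\|=O_p(a\log^MT)$ for some $M$.

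\section{Factor-augmented regression}\label{sec:model}

We use the population normalization of Jiang, Uematsu and Yamagata (2023), in which the latent factors have already been rotated by $H$:
\[
y=Z\delta^0+\epsilon,\qquad X=FB'+E,\qquad T^{-1}F'F=I_r,\qquad B'B=\Lambda=\diag(\lambda_1,\dots,\lambda_r).
\]
Here $Z=(F,W)$, $\delta^0=(\gamma',\beta')'$ and $\lambda_1>\dots>\lambda_r>\lambda_{r+1}:=0$. Put $s_k=\lambda_k^{1/2}$, $s=s_r$, $S=\Lambda^{1/2}$, $U=F/\sqrt T$ and $V=BS^{-1}$. Let $\cX,\cE,\cW,\cZ$ be $X,E,W,Z$ divided by $\sqrt T$, so that $\cX=USV'+\cE$.

Let $(\hat U,\hat S,\hat V)$ be the leading $r$ singular triples of $\cX$, signed so that $Q:=U'\hat U$ has a nonnegative diagonal. The PC estimators are $\hat F=\sqrt T\hat U$, $\hat B=\hat V\hat S$ and $\hat\Lambda=\hat S^2$. With $\hat Z=(\hat F,W)$, the estimator is $\hat\delta=(\hat Z'\hat Z)^{-1}\hat Z'y$, and the residuals are $\hat E=X-\hat F\hat B'$ and $\hat\epsilon=y-\hat Z\hat\delta$. For $R\in\{\hat H,\hat H_q,H\}$, JY's targets are
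\begin{equation}\label{eq:targets}
\delta_R=\diag(J_R,I_p)\,\delta^0,\qquad J_{\hat H}=\hat\Lambda Q^{-1}\Lambda^{-1},\qquad J_{\hat H_q}=Q',\qquad J_H=I_r .
\end{equation}
The statistic to be bootstrapped is $\cS_R=\sqrt T(\hat\delta-\delta_R)$.

The conditions below involve
\[
\psi=1+\frac NT,\quad \Delta=\min_{k\le r}(\lambda_k-\lambda_{k+1}),\quad d=\min_{k\le r}(s_k-s_{k+1}),\quad \rho=\frac{\psi}{\lambda_r},\quad \eta=\frac\psi\Delta\ge\rho .
\]
Thus $\rho$ compares the noise with the weakest signal, and $\eta$ compares it with the smallest gap. Let $(\kappa_R,\Delta_R)$ equal $(s_1/s,\lambda_r)$ for $\hat H$, $(1,\lambda_r)$ for $\hat H_q$, and $(1,\Delta)$ for $H$. The order of the bias relative to $\delta_R$ will be bounded by
\[
b_R=\frac{\psi+\kappa_R(1+\psi/s)}{\Delta_R}.
\]
When $\eta\to0$, we have $b_{\hat H_q}\asymp\rho$ and $b_H\asymp\eta$.

\section{Bootstrap procedures}\label{sec:proc}

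JY's bootstrap draws errors $(E^\dag,\epsilon^\dag)$ and sets $X^\dag=\hat F\hat B'+E^\dag$ and $y^\dag=\hat Z\hat\delta+\epsilon^\dag$. It then computes the estimator and the target \eqref{eq:targets} with $(\hat F,\hat B,\hat\delta)$ as the population, which gives $\cS_R^\dag=\sqrt T(\hat\delta^\dag-\delta_R^\dag)$. In the \emph{wild bootstrap}, $E^\dag$ and $\epsilon^\dag$ are the entrywise products of $\hat E$ and $\hat\epsilon$ with independent Rademacher arrays.

One draw of the \emph{chained wild bootstrap} of length $K$ is obtained as follows.
\begin{enumerate}
\item Set $(F^{(1)},B^{(1)},\hat E^{(1)},\delta^{(1)})=(\hat F,\hat B,\hat E,\hat\delta)$.
\item For $j=1,\dots,K$, draw a new Rademacher matrix $\Xi^{(j)}$ and extract $r$ PCs from $F^{(j)}B^{(j)\prime}+\hat E^{(j)}\odot\Xi^{(j)}$, with signs aligned to $F^{(j)}$. Call the factors, loadings and residuals $F^{(j+1)}$, $B^{(j+1)}$ and $\hat E^{(j+1)}$. With $Z^{(j)}=(F^{(j)},W)$, compute
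\begin{equation}\label{eq:step}
\delta^{(j+1)}=(Z^{(j+1)\prime}Z^{(j+1)})^{-1}Z^{(j+1)\prime}Z^{(j)}\delta^{(j)},\qquad m_j=\delta^{(j+1)}-\diag(J_R^{(j)},I_p)\,\delta^{(j)},
\end{equation}
where $J_R^{(j)}$ is given by \eqref{eq:targets} with level $j$ as the population and level $j+1$ as the estimate.
\item Draw wild regression errors $\epsilon^\dag$ and return
\[
\cS_{R,K}^\dag=\sqrt T\Big\{(Z^{(2)\prime}Z^{(2)})^{-1}Z^{(2)\prime}\epsilon^\dag+\sum_{j=1}^K(-1)^{j-1}\binom Kj m_j\Big\}.
\]
\end{enumerate}

\begin{rem}
For $K=1$ this is exactly JY's wild bootstrap statistic. There are no nested loops, so a draw costs $K$ PC extractions.
\end{rem}

We measure accuracy by $\cD_R=\sup_{x\in\mathbb R^{r+p}}|\Pro^\dag(\cS_R^\dag\le x)-\Pro(\cS_R\le x)|$, and write $\cD_{R,K}$ for the same distance with $\cS_{R,K}^\dag$ in place of $\cS_R^\dag$.

\section{Bootstrap validity and its boundary}\label{sec:valid}

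\subsection{Assumptions}

Let $Y=\cE V$ and $\cK=\cE\cE'$, and define
\[
\Sigma_T=\cZ'\cZ,\quad \Gamma_T=Y'Y,\quad \Psi_T=\cZ'\cK U,\quad C_T=\cZ'\cK Y,\quad \xi=\cZ'\epsilon,\quad g=\sqrt T\,U'Y .
\]
Nonrandom quantities may depend on $(N,T)$. A symmetric matrix is \emph{well conditioned} if its eigenvalues lie in $[1/M,M]$.

\begin{ass}[Signal]\label{a:sig}
$\Lambda$ and $\delta^0$ are nonrandom, $\lambda_1\le MN$ and $\|\delta^0\|\le M$.
\end{ass}

\begin{ass}[Size of the errors]\label{a:ord}
(i) $\|\cE\|^2=O_p(\psi)$, $Y=O_p(1)$ and $\cZ'Y=O_p(T^{-1/2})$.
(ii) $\epsilon=O_p(\sqrt T)$, $\epsilon'Y=o_p(s)$, $\epsilon'\cK U=o_p(s^2)$ and $\epsilon'\cK Y=o_p(s^3)$.
\end{ass}

\begin{ass}[Central limit theorem]\label{a:clt}
$\Omega^{-1/2}(\xi',\mathrm{vec}(g)')'$ converges in law to $N(0,I)$ for a nonrandom well-conditioned $\Omega$. The component $g$ may be omitted if $R=\hat H_q$ or $\kappa_R/d\to0$.
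\end{ass}

\begin{ass}[Sample moments]\label{a:mom}
There are nonrandom $\Gamma=O(1)$, $\Psi=O(\psi)$ and a nonrandom well-conditioned $\Sigma$ such that
\[
(1+\sqrt Tb_R)\|\Sigma_T-\Sigma\|+\frac{\sqrt T}{\Delta_R}\Big\{\|\Psi_T-\Psi\|+\kappa_R\|\Gamma_T-\Gamma\|+\frac{\kappa_R}{s}\|C_T\|\Big\}=o_p(1).
\]
\end{ass}

\begin{ass}[Bootstrap errors]\label{a:boot}
Assumptions \ref{a:ord}--\ref{a:mom} hold with $(\hat U,\hat V,\hat Z,E^\dag,\epsilon^\dag)$ in place of $(U,V,Z,E,\epsilon)$ and with the same $\Omega,\Sigma,\Gamma,\Psi$. The convergence in law holds conditionally on the data, in probability.
\end{ass}

These conditions do not require independence. The next assumption is a primitive alternative to Assumptions \ref{a:ord}--\ref{a:boot}. It permits skewed errors, any pattern of variances over $(t,i)$, and sparse or dense loadings.

\begin{ass}[Independent errors]\label{a:wild}
$F$, $B$ and $W$ are nonrandom, $\Sigma_T$ is well conditioned, $\max_i\|b_i\|\le M$, $\max_t\|Z_{t\cdot}\|\le M\log T$ and $N\le T^M$. The variables $e_{ti}$ and $\epsilon_{t+h}$ are mutually independent and centered, with variances at least $1/M$ and sub-Gaussian norms at most $M$.
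\end{ass}

\subsection{Gaussian approximation and bootstrap validity}

\begin{thm}[Bootstrap validity with diverging bias and shrinking eigengaps]\label{thm:main}
Fix $R\in\{\hat H,\hat H_q,H\}$. Suppose Assumptions \ref{a:sig}--\ref{a:boot} hold and
\begin{equation}\label{eq:rate}
\eta\,(1+\sqrt T\,b_R)\to0 .
\end{equation}
Then $\cS_R=\cT_R(\xi,g)+o_p(1)$ and $\cS_R^\dag=\cT_R(\xi^\dag,g^\dag)+o_p(1)$, where $\cT_R$ is the nonrandom affine map in \eqref{eq:T}. Moreover, $\cD_R=o_p(1)$. For $R=H$, condition \eqref{eq:rate} is equivalent to $\Delta/\{T^{1/4}(1+N/T)\}\to\infty$.
\end{thm}

\begin{prop}[Wild bootstrap]\label{prop:wild}
Under Assumptions \ref{a:sig} and \ref{a:wild} and condition \eqref{eq:rate}, Assumptions \ref{a:ord}--\ref{a:boot} hold for the wild bootstrap. Hence $\cD_R=o_p(1)$.
\end{prop}

\begin{rem}[JY's theorem as a special case]
JY's assumptions give $\Delta\asymp\lambda_r$ and $d\asymp s$. In both the original and the bootstrap sample, they also give Assumption~\ref{a:ord}(i), the limit theorem for $\xi$, convergence of $\Sigma_T$ and $\Gamma_T$, and the bounds $\epsilon=O_p(\sqrt T)$, $\epsilon'Y=O_p(1)$ and $\|\cE'\cZ\|^2=O_p(N/T)$. Their rate conditions imply
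\[
\sqrt T\kappa_R/\lambda_r=O(1),\qquad (\sqrt N+N/\sqrt T)/\lambda_r\to0,\qquad\kappa_R/s\to0 .
\]
Hence $\sqrt Tb_R=O(1)$, \eqref{eq:rate} holds, and $g$ may be omitted from Assumption~\ref{a:clt}. The remaining conditions follow, with $\Psi=0$, from the product bounds $\Psi_T=O_p(N/T)$, $C_T=O_p(\psi)$, $\epsilon'\cK U=O_p(\sqrt{N\psi})$ and $\epsilon'\cK Y=O_p(\sqrt T\psi)$. In this regime, Step~2 of the proof also covers random $\lambda_k/N^{\alpha_k}$ and $\delta^0$ with nonrandom probability limits.
\end{rem}

\begin{rem}[First-order rotation uncertainty]
In $\cT_H$, the coefficient of $g$ can be of order $1/d$, and \eqref{eq:rate} allows $d\to0$. For instance, take $N=T$ and two strong factors with $\lambda_1-\lambda_2=N^\nu$, $1/4<\nu<1/2$. If $\gamma_2$ is a nonzero constant, $\hat\gamma_1$ fluctuates on the scale $T^{-\nu}$ rather than $T^{-1/2}$. The usual standard error omits this variation, but the bootstrap reproduces it.
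\end{rem}

\subsection{Failure at the boundary}

For $N=T$ and the fixed target, \eqref{eq:rate} fails if the weakest eigenvalue is $O(T^{1/4})$ or if two eigenvalues are $O(T^{1/4})$ apart. Either can make the bootstrap inconsistent.

\begin{thm}[Sharpness of the exponent $1/4$]\label{thm:sharp}
Let $N=T$ be even and consider the wild bootstrap. In each case below there is a model satisfying Assumptions \ref{a:sig} and \ref{a:wild} with the stated property.
\begin{enumerate}
\item[(i)] Let $r=1$ and $\lambda_1=N^\alpha$ with $0<\alpha\le1/4$. For all three targets, $\cD_R\to1$ in probability if $\alpha<1/4$, and $\cD_R\ge2\Phi(5/2)-1+o_p(1)$ if $\alpha=1/4$, where $\Phi$ is the standard normal distribution function.
\item[(ii)] Let $r=2$, $\lambda_2=N^\alpha$ and $\lambda_1=N^\alpha+N^\nu$ with $0<\nu\le1/4<\alpha\le1$. Then $\cD_H$ does not tend to zero in probability.
\end{enumerate}
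\end{thm}

\section{Validity of the chained bootstrap}\label{sec:chain}

The failure in Theorem~\ref{thm:sharp}(i) is a shift in location: the bootstrap evaluates the bias at a population that is itself biased. The chain reveals how the bias changes from one level to the next, and the binomial weights extrapolate this sequence back to the original sample.

\begin{thm}[Bootstrap validity for very weak factors]\label{thm:chain}
Fix $R\in\{\hat H,\hat H_q,H\}$. Suppose Assumptions \ref{a:sig} and \ref{a:wild} hold and
\begin{equation}\label{eq:rate2}
\kappa_R^2\,\psi/d^2=O(T^{-\theta})\quad\text{for some }\theta\in(0,1).
\end{equation}
Let $K>3/\theta$ be fixed. Then there is a nonrandom $\mu_R$ such that
\[
\cS_R=\mu_R+\Sigma_T^{-1}\xi+o_p(1),\qquad \cS_{R,K}^\dag=\mu_R+\Sigma_T^{-1}\xi^\dag+o_p(1),
\]
and $\cD_{R,K}=o_p(1)$.
\end{thm}

\begin{rem}[Range of factor strengths]
Under JY's separation condition, \eqref{eq:rate2} for $H$ and $\hat H_q$ says that $\lambda_r$ exceeds the noise level $1+N/T$ by some positive power of $T$. When $N\asymp T$, this holds for every $\alpha_r>0$, and any $K>3/\alpha_r$ suffices. For $\hat H$, $\alpha_r$ is replaced by $2\alpha_r-\alpha_1$. The exponents enter the procedure only through the lower bound on $K$.
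\end{rem}

\begin{rem}[Confidence intervals]
Let $q_a$ be the $a$-quantile of coordinate $j$ of the bootstrap statistic. The approximating laws in Theorems \ref{thm:main} and \ref{thm:chain} are nondegenerate Gaussian. Therefore $[\hat\delta_j-q_{1-a/2}/\sqrt T,\ \hat\delta_j-q_{a/2}/\sqrt T]$ covers $\delta_{R,j}$ with probability tending to $1-a$.
\end{rem}

\section{Conclusion}\label{sec:con}

When $N\asymp T$, the residual bootstrap for the fixed target tolerates signal eigenvalues and eigengaps of any order above $T^{1/4}$, and it can fail at that order. A chain of fixed length extends consistency to all positive strength exponents when the eigenvalues are separated.

Several questions remain. Beyond JY's range we have verified the high-level conditions only for independent errors, and Theorem~\ref{thm:chain} also uses independence. We do not claim that \eqref{eq:rate} is sharp when $N/T\to\infty$, or for the data-dependent targets when $r>1$. The bound on $K$ is not optimized. Since the binomial weights amplify noise, the choice of $K$ in finite samples needs a numerical study, which we have not carried out.

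\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Abbe, E., Fan, J., Wang, K. and Zhong, Y. (2020). Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Annals of Statistics} 48.

Agterberg, J. (2023). Statistical inference for linear functions of eigenvectors with small eigengaps. arXiv:2308.02480.

Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. \emph{Econometrica} 74.

Bai, J. and Ng, S. (2023). Approximate factor models with weaker loadings. \emph{Journal of Econometrics} 235.

Chang, J. and Hall, P. (2015). Double-bootstrap methods that use a single double-bootstrap simulation. \emph{Biometrika} 102.

Chatterjee, S. (2006). A generalization of the Lindeberg principle. \emph{Annals of Probability} 34.

Cheng, C., Wei, Y. and Chen, Y. (2021). Tackling small eigen-gaps: fine-grained eigenvector estimation and inference under heteroscedastic noise. \emph{IEEE Transactions on Information Theory} 67.

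Choi, J. and Yuan, M. (2025). High dimensional factor analysis with weak factors. \emph{Journal of Econometrics}.

Davidson, R. and Troki\'c, M. (2020). The fast iterated bootstrap. \emph{Journal of Econometrics} 218.

Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Gon\c{c}alves, S. and Perron, B. (2014). Bootstrapping factor-augmented regression models. \emph{Journal of Econometrics} 182.

Gon\c{c}alves, S. and Perron, B. (2020). Bootstrapping factor models with cross sectional dependence. \emph{Journal of Econometrics} 218.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75.

Heller, V. and Jochmans, K. (2026). Iterated-bootstrap inference for panel-data models. TSE Working Paper 26-1754.

Jiang, P., Uematsu, Y. and Yamagata, T. (2023). Revisiting asymptotic theory for principal component estimators of approximate factor models. Preprint.

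Jiang, P., Uematsu, Y. and Yamagata, T. (2024). Bias correction in factor-augmented regression models with weak factors. arXiv:2509.02066.

Jiang, P. and Yamagata, T. (2026). Bootstrap inference in factor-augmented regressions with weak factors. arXiv:2510.00947, version of October 2026.

Kato, T. (1995). \emph{Perturbation Theory for Linear Operators}. Springer.

Koltchinskii, V. and Zhilova, M. (2021). Estimation of smooth functionals in normal models: bias reduction and asymptotic efficiency. \emph{Annals of Statistics} 49.

Liu, F., Wang, K. and Wang, W. (2026). Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wedin, P.-\AA. (1972). Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12.

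Xie, F. and Zhang, Y. (2024). Higher-order entrywise eigenvectors analysis of low-rank random matrices: bias correction, Edgeworth expansion, and bootstrap. arXiv:2401.15033.
\par\endgroup

\appendix
\numberwithin{equation}{section}
\section{Proofs and auxiliary results}

Sections \ref{app:1}--\ref{app:3} prove the results in the order stated. The lemmas they use are proved in Section~\ref{app:lem} and do not depend on the theorems. Throughout, $\cM=I_T-UU'$, $\hat\cM=I_T-\hat U\hat U'$, and
\[
G=U'Y,\qquad P=\cM\hat U,\qquad \cN=Q\hat\Lambda-\Lambda Q,\qquad D=\hat\cE-\cE,
\]
where $\hat\cE=\hat E/\sqrt T$; likewise $\hat\cZ=\hat Z/\sqrt T$. From $U=\hat UQ'+\hat\cM U$ we obtain the identity
\begin{equation}\label{eq:exact}
\cS_{\hat H_q}=(\hat\cZ'\hat\cZ)^{-1}\Big\{\hat\cZ'\epsilon+\sqrt T\binom{0}{\cW'\hat\cM U\gamma}\Big\}.
\end{equation}

\subsection{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:wild}}\label{app:1}

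Let $\Pi$ be the lower left $p\times r$ block of $\Sigma$. Let $\Psi_F$ and $\Psi_W$ be the first $r$ and last $p$ rows of $\Psi$. Define
\begin{gather*}
\bar\Gamma=S^{-1}\Gamma S^{-1},\qquad \Upsilon=\Pi\bar\Gamma-(\Psi_W-\Pi\Psi_F)\Lambda^{-1},\\
\cN^0(g)=T^{-1/2}(Sg'+gS)+S\Gamma S^{-1}+\Psi_F .
\end{gather*}
Let $\Theta(g)$ have off-diagonal entries $\cN^0_{kl}(g)/(\lambda_l-\lambda_k)$ and diagonal entries $-\bar\Gamma_{ll}/2$. The maps in Theorem~\ref{thm:main} are
\begin{equation}\label{eq:T}
\begin{gathered}
\cT_{\hat H_q}=\Sigma^{-1}\Big\{\xi+\sqrt T\binom0{\Upsilon\gamma}\Big\},\qquad
\cT_H=\cT_{\hat H_q}+\sqrt T\binom{\Theta(g)'\gamma}{0},\\
\cT_{\hat H}=\cT_{\hat H_q}-\sqrt T\binom{\{\bar\Gamma+\cN^0(g)\Lambda^{-1}\}\gamma}{0}.
\end{gathered}
\end{equation}
A subscript $T$ on any of these objects means that $(\Sigma,\Gamma,\Psi)$ is replaced by $(\Sigma_T,\Gamma_T,\Psi_T)$. We shall use the bounds
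\begin{equation}\label{eq:elem}
\frac{s_1}{\sqrt T}\le M\psi,\qquad \frac1{s_l\sqrt T}\le\frac{M\psi}{\lambda_l},\qquad \frac{(1+s_k/s_l)^2}{|\lambda_k-\lambda_l|}\le\frac6\Delta\quad(k\ne l).
\end{equation}
The first two follow from $\lambda_1\le MN$. The third follows from $1+\lambda_k/\lambda_l\le2+|\lambda_k-\lambda_l|/\lambda_l$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition \eqref{eq:rate} implies
\begin{equation}\label{eq:small}
\sqrt T\rho^2\to0,\qquad b_R=o(T^{-1/16}).
\end{equation}
The first claim holds because $\rho\le\min(\eta,b_R)$. If $R\ne\hat H$, then $b_R^2\le3\eta b_R=o(T^{-1/2})$. If $R=\hat H$, then $\kappa_R\le M\sqrt{T\rho}$, so $b_R\le\rho+M\sqrt T\rho^{3/2}$ and $b_R^2\le(T^{-1/2}+M\sqrt\rho)\sqrt T\rho b_R=o(T^{-1/8})$.

\emph{Step 1: expansion.} Let $\omega$ and $\omega_1$ be as in Lemma~\ref{l:exp}. By \eqref{eq:rate} and Assumption~\ref{a:mom},
\begin{equation}\label{eq:rem}
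(\omega+\kappa_R\omega_1)/\Delta_R=o_p(T^{-1/2}).
\end{equation}
By \eqref{eq:P}, $\hat U_l=UQ_l+Ya_l/s_l+O_p(\rho)$ with $a_l=O_p(1)$. Insert this in the exact expression for $P_l$ in \eqref{eq:P} and use $\epsilon'U=O_p(1)$ and Assumption~\ref{a:ord}(ii). This gives
\[
\epsilon'P_l=O_p\Big(\frac{1+\|\epsilon'Y\|}{s}+\frac{\|\epsilon'\cK U\|}{s^2}+\frac{\|\epsilon'\cK Y\|}{s^3}+\rho+\sqrt T\rho^2\Big)=o_p(1).
\]
Hence $\hat\cZ'\epsilon=\xi+o_p(1)$. Since $\Upsilon_T=O_p(\rho)$, \eqref{eq:exact}, \eqref{eq:rem} and Lemma~\ref{l:exp}(i),(iii) give $\cS_{\hat H_q}=\cT_{\hat H_q,T}+o_p(1)$. The other two statistics are obtained by adding $\sqrt T(Q'-J_R)\gamma$ to the first $r$ coordinates.

For $R=H$ and $k\ne l$, Lemma~\ref{l:exp}(ii), $\omega_1\le2\omega$ and \eqref{eq:elem} give
\[
Q_{kl}=\cN_{kl}/(\hat\lambda_l-\lambda_k)=\Theta_{T,kl}(g)+O_p(\omega/\Delta).
\]
Also $Q_{ll}^2=1-\|P_l\|^2-\sum_{k\ne l}Q_{kl}^2$, so $Q_{ll}=1-\bar\Gamma_{T,ll}/2+O_p(\omega/\Delta)$.

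For $R=\hat H$, the identities $Q'Q=I-P'P$ and $Q^{-1}\cN Q^{-1}=\hat\Lambda Q^{-1}-Q^{-1}\Lambda$ give
\[
Q'-J_{\hat H}=-P'PQ^{-1}-Q^{-1}\cN Q^{-1}\Lambda^{-1}.
\]
Here $Q^{-1}=I+O_p(\eta)$ and $\cN_T^0(g)/\lambda_r=O_p(b_{\hat H})$. By Lemma~\ref{l:exp} and \eqref{eq:rem}, the right side equals $-\bar\Gamma_T-\cN_T^0(g)\Lambda^{-1}+o_p(T^{-1/2})$. In all three cases, therefore, $\cS_R=\cT_{R,T}(\xi,g)+o_p(1)$.

\emph{Step 2: stability in the parameters.} Put $\tau=(1+\sqrt Tb_R)^{-1}$. Each coordinate of $\cT_R-\Sigma^{-1}\xi$ is a finite sum of products. A product consists of entries of $\Sigma^{-1},\Pi,\gamma,\Gamma,\Psi/\psi,g$, all $O_p(1)$, and one scale factor. The scale factor depends on $\Lambda$ through powers of the differences $\lambda_k-\lambda_l$, $k<l\le r+1$, and is $O(\sqrt Tb_R)$ by \eqref{eq:elem}. Moreover, $\cT_R$ is affine in $\Gamma$ and $\Psi$, with coefficients $O(\sqrt T\kappa_R/\Delta_R)$ and $O(\sqrt T/\Delta_R)$.

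It follows that $\cT_R$ changes by $o_p(1)$ if the differences are multiplied by $1+o_p(\tau)$, $\gamma$ is changed by $o_p(\tau)$, and $(\Sigma,\Gamma,\Psi)$ is changed within the tolerances of Assumption~\ref{a:mom}. In particular, $\cS_R=\cT_R(\xi,g)+o_p(1)$.

By Lemma~\ref{l:exp}(i), the eigenvalue differences of the bootstrap population equal the true ones times $1+O_p(\eta)$. Step~1 gives $\hat\gamma-\gamma=O_p(\eta+T^{-1/2})$, and $\eta+T^{-1/2}=o(\tau)$ by \eqref{eq:rate} and \eqref{eq:small}. Step~1 and Lemma~\ref{l:exp} use only algebra and stochastic orders, so by Assumption~\ref{a:boot} they apply to the bootstrap sample. Thus $\cS_R^\dag=\cT_R(\xi^\dag,g^\dag)+o_p(1)$.

\emph{Step 3: distributions.} Write $\cT_R=\mu+L\,\Omega^{-1/2}(\xi',\mathrm{vec}(g)')'$. If $g$ is omitted from Assumption~\ref{a:clt}, its coefficient is zero or $O(\kappa_R/d)=o(1)$, and we drop it. The norms of the rows of $L$ are bounded away from zero, because the coefficient of $\xi$ is $\Sigma^{-1}$.

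Subtract $\mu$ from both statistics and divide each coordinate by the norm of the corresponding row of $L$. This leaves $\cD_R$ unchanged, and the remainders stay $o_p(1)$. Every subsequence has a further subsequence along which the normalized $L$ converges. Along it, both statistics converge to the same Gaussian law, the bootstrap statistic conditionally in probability. This law has standard normal marginals, so its distribution function is continuous. P\'olya's theorem gives $\cD_R=o_p(1)$. The last assertion of the theorem follows from $b_H\asymp\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wild}]
By \eqref{eq:small}, Lemma~\ref{l:wild} applies. It gives Assumptions \ref{a:ord} and \ref{a:clt} in both samples. Take $\Sigma=\Sigma_T$, whose bootstrap counterpart is $\hat\cZ'\hat\cZ=\Sigma+O_p(\eta)$. By \eqref{eq:forms}, the left side of Assumption~\ref{a:mom} is $O_p\{\eta(1+\sqrt Tb_R)\}+O_\prec(b_R)=o_p(1)$ in both samples.
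\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:2}

We first record a fact that is also used for Theorem~\ref{thm:chain}. Under the conditions of Lemma~\ref{l:wild} and $\eta=O(T^{-c})$,
\begin{equation}\label{eq:score}
(\hat\cZ'\hat\cZ)^{-1}\hat\cZ'\epsilon=\Sigma_T^{-1}\xi+o_p(1),\qquad(\hat\cZ^{\dag\prime}\hat\cZ^\dag)^{-1}\hat\cZ^{\dag\prime}\epsilon^\dag=\Sigma_T^{-1}\xi^\dag+o_p(1).
\end{equation}
Indeed, $\hat U-U$ and $\hat U^\dag-\hat U$ are $O_p(\sqrt\eta)$ by Lemma~\ref{l:exp}(i). The first is independent of $\epsilon$. The second is conditionally independent of $\epsilon^\dag$, and $\max_t|\hat\epsilon_t|\prec1$. Conditional second moments now give \eqref{eq:score}.

\begin{proof}[Proof of part (i)]
Take $p=1$, $\gamma=1$, $\beta=0$ and $U=V=T^{-1/2}(1,\dots,1)'$. Let $E$ be Rademacher and $\epsilon$ standard normal. Let $w_t=\sqrt2$ for $t\le T/2$ and $w_t=0$ otherwise. Then $\|\cW\|=1$ and $\pi:=\cW'U=2^{-1/2}$. Write $\lambda=\lambda_1$, and note that $T^{-1/2}\le\lambda^{-2}$.

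Consider $x=1-Q^2$ and $\chi=(\cW-\pi U)'\hat U$. By Lemma~\ref{l:hol}, both are bounded holomorphic functions of $\cE/s$ on a ball of fixed radius. Apply Lemma~\ref{l:conc}, in which $\cG$ now has independent $N(0,1/T)$ entries.

The Taylor term of $x$ of degree $k$ has Gaussian mean $c_ks^{-k}$ with $c_k=O(1)$. By orthogonal invariance, $c_k$ does not depend on $(U,V,s)$. It vanishes for $k=0$ and for odd $k$, and $c_2=\E\|\cM\cG V\|^2=1-1/T$. All Taylor terms of $\chi$ have Gaussian mean zero, because premultiplying the noise by $2UU'-I$ changes the sign of $\chi$. Hence
\begin{equation}\label{eq:x}
x=x_0+o_p(\lambda^{-2}),\qquad\chi=o_p(\lambda^{-2}),\qquad x_0:=\lambda^{-1}+c_4\lambda^{-2}.
\end{equation}

The bootstrap noise is $\cE\odot\Xi+D\odot\Xi$, with $\Xi$ Rademacher. Given the data, the first term has the same law as $\cE$. Lemma~\ref{l:rows}, applied to $X$ and to $X'$, shows that the rows and columns of $D$ have norms $\prec T^{-1/2}$ uniformly. So $D\odot\Xi\prec T^{-1/2}$ by (F3) in Section~\ref{app:lem}. By Cauchy's estimate, $x$ and $\chi$ are Lipschitz in the noise with constant $M/s$ on half the ball. Thus \eqref{eq:x} holds in the bootstrap sample with $\hat\lambda$ for $\lambda$ and $\pi^\dag=\cW'\hat U$ for $\pi$.

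In this model $\Gamma=\Psi_F=1$, so Lemmas \ref{l:exp}(ii) and \ref{l:wild} give $\hat\lambda=\lambda+2+o_p(1)$. The part of $\hat\beta-\beta$ that does not involve $\epsilon$ is
\[
\gamma\,\frac{\cW'\hat\cM U}{\cW'\hat\cM\cW}=\frac{\gamma\pi x}{1-\pi^2(1-x)}+o_p(\lambda^{-2})=\phi+o_p(\lambda^{-2}),\qquad\phi:=\frac{\sqrt2\,x_0}{1+x_0}.
\]
Its bootstrap counterpart has the same form. Use the normal equation $\hat\gamma=Q-\pi^\dag(\hat\beta-\beta)+O_p(T^{-1/2})$. Up to $o_p(1/\lambda)$, we then have
\[
\hat\gamma=1-\frac{3}{2\lambda},\qquad\frac{\pi^\dag}{\pi}=1-\frac1{2\lambda},\qquad\frac{x^\dag}{x_0}=1-\frac2\lambda,\qquad\frac{1-\pi^{\dag2}(1-x^\dag)}{1-\pi^2(1-x_0)}=1+\frac1\lambda .
\]
The counterpart is therefore $\phi\{1-5/\lambda+o_p(1/\lambda)\}=\phi-5\sqrt2\lambda^{-2}+o_p(\lambda^{-2})$.

By \eqref{eq:score} and Lemma~\ref{l:wild}, the remaining parts of $\sqrt T(\hat\beta-\beta)$ and $\sqrt T(\hat\beta^\dag-\hat\beta)$ are asymptotically $N(0,2)$, the latter conditionally. The two laws are thus displaced by $\{5\sqrt2+o_p(1)\}T^{1/2-2\alpha}$. Their Kolmogorov distance tends to $1$ if $\alpha<1/4$ and to $2\Phi(5/2)-1$ if $\alpha=1/4$. It is a lower bound for $\cD_R$, because $\beta$ is a coordinate of every target.
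\end{proof}

\begin{proof}[Proof of part (ii)]
Take $p=0$ and $\gamma=(1,0)'$. Let $U=V$ have first column $T^{-1/2}(1,\dots,1)'$, and second column equal to $T^{-1/2}$ in its first half and $-T^{-1/2}$ in its second half. Let $\epsilon$ be standard normal. Let $e_{ti}$ be normal, with variance $3$ for $i\le N/2$ and $1$ otherwise. In Lemma~\ref{l:wild} we then have $\Gamma_{11}=2$, $\Gamma_{12}=1$ and $\Psi=2I_2$. Also $\Delta=T^\nu$ and $\rho=o(\eta)$.

Set $\vartheta=1+s_2G_{12}+s_1G_{21}$. By Lemma~\ref{l:wild}, $(\xi_1,\vartheta)$ converges in law to an independent pair $(\xi_\infty,\vartheta_\infty)$. Here $\xi_\infty\sim N(0,1)$, while $\vartheta_\infty=1$ if $\alpha<1$ and $\vartheta_\infty\sim N(1,4)$ if $\alpha=1$. The bootstrap pair has the same limit conditionally. Lemma~\ref{l:exp} and \eqref{eq:forms} give
\[
\Delta Q_{21}=\vartheta+o_p(1),\qquad\Delta Q_{12}=-\vartheta+o_p(1),\qquad\|P_1\|^2=2/\lambda_1+o_p(\Delta^{-2}).
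\]
Hence $Q_{11}=1-1/\lambda_1-\vartheta^2/(2\Delta^2)+o_p(\Delta^{-2})$. The same relations hold for $Q^\dag$ with $\vartheta^\dag$ in place of $\vartheta$.

Now $\hat\gamma=Q'\gamma+T^{-1/2}\{\xi+o_p(1)\}$, so $\Delta\hat\gamma_2=-\vartheta+o_p(1)$. Likewise $\hat\gamma^\dag=Q^{\dag\prime}\hat\gamma+T^{-1/2}\{\xi^\dag+o_p(1)\}$. With $\iota=\lim\Delta^2/\sqrt T\in\{0,1\}$,
\begin{align*}
\Delta^2(\hat\gamma_1-\gamma_1+1/\lambda_1)&=\iota\xi_1-\vartheta^2/2+o_p(1),\\
\Delta^2(\hat\gamma_1^\dag-\hat\gamma_1+1/\lambda_1)&=\iota\xi_1^\dag-\vartheta^{\dag2}/2-\vartheta\vartheta^\dag+o_p(1).
\end{align*}
Let $\mathbb L_u$ be the law of $\iota\xi_\infty-\vartheta_\infty^2/2-u\vartheta_\infty$. The first line converges in law to $\mathbb L_0$. The conditional law of the second is within $o_p(1)$ of $\mathbb L_\vartheta$ in the L\'evy metric.

The L\'evy distance from $\mathbb L_u$ to $\mathbb L_0$ is continuous in $u$. It is positive for $u\ne0$, since the means differ by $u$. As $\vartheta_\infty\ne0$ almost surely, the L\'evy distance between the sampling and bootstrap laws converges in law to a positive variable. It is at most $\cD_H$.
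\end{proof}

\subsection{Proof of Theorem~\ref{thm:chain}}\label{app:3}

Put $d_R=d/\kappa_R$. Since $\Delta\ge d^2$, \eqref{eq:rate2} gives $\eta=O(T^{-\theta})$, so Lemmas \ref{l:rows} and \ref{l:wild} and equation \eqref{eq:score} apply. We show that each $m_j$ is close to a constant, and then that the $K$-th difference of these constants is negligible.

\medskip\noindent\emph{Step 1: the chain as a holomorphic recursion.} Use the maps of Lemma~\ref{l:hol}. Start at level $0$ from $(U,S,V,\delta^0)$ and $A^{(0)}=0$. Given possibly complex noise matrices $\cE^{(0)},\dots,\cE^{(K)}$, define
\begin{equation}\label{eq:rec}
\tilde A^{(j)}=A^{(j)}+\cE^{(j)},\qquad A^{(j+1)}=\cF(\tilde A^{(j)}),\qquad U^{(j+1)}=U(\tilde A^{(j)}),
\end{equation}
and define $S^{(j+1)}$ and $V^{(j+1)}$ in the same way. Define $\delta^{(j+1)}$ and $m_j$ by \eqref{eq:step}.

Suppose $\|\tilde A^{(i)}\|\le a\le cd_R$ for all $i\le j$, with $c$ small. Then these objects are holomorphic in the noise, and
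\begin{equation}\label{eq:mbound}
m_j=\mathcal B^{(j)}\delta^{(j)},\qquad\|\mathcal B^{(j)}\|\le Ma/d_R,\qquad\|\delta^{(j+1)}\|\le M\|\delta^{(j)}\|,
\end{equation}
where $\mathcal B^{(j)}$ does not depend on $\delta^{(j)}$. For $H$ and $\hat H_q$ this is immediate from Lemma~\ref{l:hol}. For $\hat H$, write $J_{\hat H}^{(j)}=S^{(j+1)}\tilde Q^{-1}(S^{(j)})^{-1}$. The singular vector equations give
\[
\tilde Q:=S^{(j)}U^{(j)\prime}U^{(j+1)}(S^{(j+1)})^{-1}=V^{(j)\prime}V^{(j+1)}-V^{(j)\prime}\cE^{(j)\prime}U^{(j+1)}(S^{(j+1)})^{-1}=I+O(a/d).
\]
Hence $J_{\hat H}^{(j)}=I+O(\kappa_Ra/d)$, which gives \eqref{eq:mbound}.

The data followed by the chain of Section~\ref{sec:proc} correspond to
\begin{equation}\label{eq:noise}
\cE^{(0)}=\cE,\qquad\cE^{(j+1)}=(\cE^{(j)}-A^{(j+1)}+A^{(j)})\odot\Xi^{(j+1)} .
\end{equation}
Fix $i$, and let $\nn{A}=\max_{i\le j\le K}\|A\odot\Xi^{(i+1)}\odot\dots\odot\Xi^{(j)}\|$. Signs preserve the Frobenius norm, and $\|\cF(A)\|_F\le M\|A\|$. By induction on $j$,
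\begin{equation}\label{eq:prop}
\max_{i\le j\le K}\|\tilde A^{(j)}\|\le M\big(\|A^{(i)}\|_F+\nn{\cE^{(i)}}\big),
\end{equation}
provided the right side is at most $cd_R$. For $i=0$, the right side is $O_p(\sqrt\psi)=o_p(d_R)$ by (F1). With probability tending to one, \eqref{eq:rec} therefore reproduces the PCs of the procedure, including their signs.

The only difference is that the procedure starts from $\hat\delta$, whereas the recursion has $\delta^{(1)}=\hat\delta-(\hat Z'\hat Z)^{-1}\hat Z'\epsilon$. By \eqref{eq:score} and \eqref{eq:mbound}, this changes each $m_j$, $j\ge1$, by $O_p(T^{-1/2}\sqrt\psi/d_R)=o_p(T^{-1/2})$. From now on $m_j$ refers to the recursion. By \eqref{eq:score},
\begin{equation}\label{eq:two}
\begin{aligned}
\cS_R&=\Sigma_T^{-1}\xi+\sqrt T\,m_0+o_p(1),\\
\cS_{R,K}^\dag&=\Sigma_T^{-1}\xi^\dag+\sqrt T\sum_{j=1}^K(-1)^{j-1}\binom Kjm_j+o_p(1).
\end{aligned}
\end{equation}

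\medskip\noindent\emph{Step 2: concentration.} Call the chain \emph{symmetrized} if $\cE^{(0)}$ is distributed as $\cE$ multiplied entrywise by an independent Rademacher matrix. We claim that there are nonrandom $\bar m_0,\dots,\bar m_K$ such that
\begin{equation}\label{eq:conc}
m_j=\bar m_j+o_p(T^{-1/2})\quad\text{in both the original and the symmetrized chain.}
\end{equation}

The chain has independent inputs $\cE^{(0)},\Xi^{(1)},\dots,\Xi^{(K)}$. Replace them one at a time: the first by an independent symmetrized copy, and the others by independent copies. At replacement $i$, condition on all the other inputs.

With probability tending to one, \eqref{eq:mbound} and \eqref{eq:prop} make each coordinate of $m_j$ a bounded holomorphic function of $\cE^{(i)}$ on $\{\nn{\cE^{(i)}}<cd_R\}$, after decreasing $c$. The old and new versions of $\cE^{(i)}$ have conditionally independent centered entries with the same variances. Their sub-Gaussian norms are uniformly $\prec T^{-1/2}$. For $i=0$ this is Assumption~\ref{a:wild}, and for $i\ge1$ it follows from $i$ applications of Lemma~\ref{l:rows}.

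Apply Lemma~\ref{l:conc} to both versions. The centering is the same, so the replacement changes $m_j$ by $O_\prec\{1/(d_R\sqrt T)\}=o_p(T^{-1/2})$. After $K+1$ replacements, $m_j$ is within $o_p(T^{-1/2})$ of its value in an independent symmetrized chain. By Fubini's theorem, two independent variables that are this close are both this close to a common constant. This proves \eqref{eq:conc}.

\medskip\noindent\emph{Step 3: a homotopy.} Let $\tilde\Xi^{(0)},\dots,\tilde\Xi^{(K)}$ be independent Rademacher matrices, independent of $\cE$. For $z=(z_0,\dots,z_{K-1})\in\mathbb C^K$ and $z_K=1$, run \eqref{eq:rec} with
\[
\cE^{(j)}=z_j(\cE-D^{(j)})\odot\tilde\Xi^{(j)},\qquad D^{(j+1)}=D^{(j)}+(A^{(j+1)}-A^{(j)})\odot\tilde\Xi^{(j)},\qquad D^{(0)}=0 .
\]
Let $m(z)$ be the resulting value of $m_K$.

Take $z\in\{0,1\}^K$, and let $|z|$ be its number of ones. A step with $z_j=0$ refits a real matrix of rank $r$ and changes nothing. A step with $z_j=1$ leaves the residual $(\cE-D^{(j+1)})\odot\tilde\Xi^{(j)}$. The next step with $z_l=1$ uses this residual multiplied by $\tilde\Xi^{(j)}\odot\tilde\Xi^{(l)}$, a Rademacher matrix independent of the past. Thus $m(z)$ is distributed as $m_{|z|}$ in the symmetrized chain, and
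\begin{equation}\label{eq:vertex}
m(z)=\bar m_{|z|}+o_p(T^{-1/2}),\qquad z\in\{0,1\}^K .
\end{equation}

\medskip\noindent\emph{Step 4: continuation to a large polydisc.} Let $\varrho=T^{\theta/6}$ and $\mathbb D_j=\{z\in\mathbb C^K:\max_i|z_i|\le2^{-j}\varrho\}$. By \eqref{eq:rate2}, Assumption~\ref{a:wild} and $\|V_{i\cdot}\|\le M/s$,
\[
\sqrt\psi/d_R+\max_t\|U_{t\cdot}\|+\max_i\|V_{i\cdot}\|=O(\varrho^{-3}).
\]
Recall that $\cL(A)=UU'A+\cM AVV'$. For a fixed complex matrix $A$ and a Rademacher matrix $\Xi$,
\begin{equation}\label{eq:contract}
\E\|\cL(A\odot\Xi)\|_F^2\le\sum_{t,i}|A_{ti}|^2\big(\|U_{t\cdot}\|^2+\|V_{i\cdot}\|^2\big)\le M\varrho^{-6}\|A\|_F^2 .
\end{equation}

We show by induction that, with probability tending to one, $A^{(j)}$ and $D^{(j)}$ are holomorphic in a neighborhood of $\mathbb D_j$, and that
\begin{equation}\label{eq:ind}
\sup_{\mathbb D_j}\big(\|A^{(j)}\|_F+\|D^{(j)}\|_F\big)=O_p(\varrho\sqrt\psi).
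\end{equation}
This is trivial for $j=0$. If it holds for $j$, then $\sup_{\mathbb D_j}\|\tilde A^{(j)}\|=O_p(\varrho^2\sqrt\psi)=o_p(d_R)$, so level $j+1$ is holomorphic near $\mathbb D_j$.

By Cauchy's formula, the supremum of $\|\cL(D^{(j)}\odot\tilde\Xi^{(j)})\|_F$ over $\mathbb D_{j+1}$ is at most $2^K$ times its average over the torus $\{|z_i|=2^{-j}\varrho\text{ for all }i\}$. The function $D^{(j)}$ is independent of $\tilde\Xi^{(j)}$. By \eqref{eq:contract} and the conditional Markov inequality, this average is $O_p(\varrho^{-2}\sqrt\psi)$. Lemma~\ref{l:hol} now gives, uniformly on $\mathbb D_{j+1}$,
\[
\|A^{(j+1)}\|_F\le\|A^{(j)}\|_F+M\varrho\|\cE\odot\tilde\Xi^{(j)}\|+\varrho\|\cL(D^{(j)}\odot\tilde\Xi^{(j)})\|_F+M\|\tilde A^{(j)}\|^2/d .
\]
Each term is $O_p(\varrho\sqrt\psi)$, the last because $\varrho^4\psi/d=O(\varrho\sqrt\psi)$. The bound for $D^{(j+1)}$ follows from its definition. This completes the induction.

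By \eqref{eq:ind} and \eqref{eq:mbound}, $m(z)$ is holomorphic and bounded by $M$ on $\mathbb D_K$ with probability tending to one. Cauchy's estimate and $K\theta/6>1/2$ then give
\[
\sum_{z\in\{0,1\}^K}(-1)^{K-|z|}m(z)=\int_{[0,1]^K}\frac{\partial^Km}{\partial z_0\cdots\partial z_{K-1}}\,dz=O_p(\varrho^{-K})=o_p(T^{-1/2}).
\]

\medskip\noindent\emph{Step 5: conclusion.} The last display and \eqref{eq:vertex} imply
\[
\bar m_0=\sum_{j=1}^K(-1)^{j-1}\binom Kj\bar m_j+o(T^{-1/2}).
\]
By \eqref{eq:two} and \eqref{eq:conc}, both expansions in the theorem hold with $\mu_R=\sqrt T\bar m_0$. By Lemma~\ref{l:wild}, $\xi$ and, conditionally, $\xi^\dag$ have the same nondegenerate Gaussian approximation. Step~3 of the proof of Theorem~\ref{thm:main} gives $\cD_{R,K}=o_p(1)$.\qed

\subsection{Auxiliary lemmas}\label{app:lem}

Besides standard scalar inequalities, we use three published results.
\begin{enumerate}
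\item[(F1)] If a $T\times N$ matrix $A$ has independent centered entries with sub-Gaussian norms at most $L$, then $\Pro\{\|A\|>ML(\sqrt T+\sqrt N+u)\}\le2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5).
\item[(F2)] Let $(\hat U,\hat V)$ and $(\tilde U,\tilde V)$ be the leading $r$ singular vectors of $\cX$ and $\tilde\cX$, and suppose $a=\sigma_r(\tilde\cX)-\sigma_{r+1}(\cX)>0$. Then $\|\hat U\hat U'-\tilde U\tilde U'\|$ and $\|\hat V\hat V'-\tilde V\tilde V'\|$ are at most $a^{-1}\max\{\|(\cX-\tilde\cX)\tilde V\|,\|(\cX-\tilde\cX)'\tilde U\|\}$ (Wedin, 1972).
\item[(F3)] If all rows and columns of a fixed matrix $A$ have norm at most $a$, and $\Xi$ is Rademacher, then $\Pro(\|A\odot\Xi\|>au)\le(N+T)e^{-u^2/2}$. This is the bound of Tropp (2012) for rectangular Rademacher series.
\end{enumerate}

\begin{lem}[Expansion with small eigengaps]\label{l:exp}
Suppose Assumptions \ref{a:sig} and \ref{a:ord}(i) hold, $\cZ=O_p(1)$ and $\eta\to0$. Put $\omega=\psi\eta+\|C_T\|/s$ and $\omega_1=(1+\psi/s)\eta+\|C_T\|/s$. Then:
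\begin{enumerate}
\item[(i)] $\hat\lambda_k=\lambda_k+O_p(\psi)$ and $\|P\|^2=O_p(\rho)$. The matrices $Q-I$, $\hat U-U-YS^{-1}$, $\hat V-V-\cE'US^{-1}$ and $\hat\cZ'\hat\cZ-\Sigma_T$ are $O_p(\eta)$.
\item[(ii)] $\cN_{kl}=\cN^0_{T,kl}(g)+O_p(\omega+\omega_1s_k/s_l)$ for all $k,l$.
\item[(iii)] $P'P$ and $I-QQ'$ both equal $\bar\Gamma_T+O_p(\omega/\lambda_r)$, and $\cW'\hat\cM U=\Upsilon_T+O_p\{\omega/\lambda_r+1/(s\sqrt T)\}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) We have $\cX\cX'=(US+Y)(US+Y)'+\cE(I-VV')\cE'$. By \eqref{eq:elem},
\[
(US+Y)'(US+Y)=\Lambda+SG+G'S+\Gamma_T=\Lambda+O_p(\psi).
\]
Two applications of Weyl's inequality give $\hat\lambda_k=\lambda_k+O_p(\psi)$.

The eigenvector equation is $\hat U\hat\Lambda=U\Lambda Q+USY'\hat U+YSQ+\cK\hat U$. Put $a_l=SQ_ls_l/\hat\lambda_l$. It is $O_p(1)$, because $SQ=V'\hat V\hat S-Y'\hat U$. Premultiplying the equation by $\cM$ and by $U'$ gives
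\begin{align}
P_l&=\cM Ya_l/s_l+\cM\cK\hat U_l/\hat\lambda_l=Ya_l/s_l+O_p(\psi/\lambda_l),\label{eq:P}\\
\cN&=SG'Q+SY'P+GSQ+U'\cK\hat U.\label{eq:N}
\end{align}
Thus $P_l=O_p\{(1+\psi/s)/s_l\}$, $\|P\|^2=O_p(\rho)$ and $\cN_{kl}=O_p\{\psi(1+s_k/s_l)\}$.

Since $\cN_{kl}=(\hat\lambda_l-\lambda_k)Q_{kl}$, \eqref{eq:elem} shows that $(1+s_k/s_l)Q_{kl}=O_p(\eta)$ for $k\ne l$. Together with $\|Q_l\|^2+\|P_l\|^2=1$ and $Q_{ll}\ge0$, this shows that $Q$, $SQ\hat S^{-1}$ and $(a_1,\dots,a_r)$ all equal $I+O_p(\eta)$. The remaining claims follow from $\hat U=UQ+P$, $\hat V=VSQ\hat S^{-1}+\cE'\hat U\hat S^{-1}$ and $\cW'YS^{-1}=O_p(\rho)$.

(ii) Using $\hat U_l=UQ_l+P_l$ and \eqref{eq:P},
\begin{align}
\cZ'\cK\hat U&=\Psi_T+O_p(\omega),\label{eq:k1}\\
Y'\cM\cK\hat U_l/\hat\lambda_l&=O_p\{(\|C_T\|+\psi\|P_l\|+\psi/\sqrt T)/\lambda_l\}=O_p(\omega_1/s_l+\rho/\sqrt T).\label{eq:k2}
\end{align}
As $Y'\cM Y=\Gamma_T+O_p(1/T)$, the exact expression in \eqref{eq:P} now gives
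\begin{equation}\label{eq:k3}
Y'P_l=(\Gamma_T)_l/s_l+O_p(\omega_1/s_l+\rho/\sqrt T).
\end{equation}
Also $SG'Q=SG'+O_p(\psi\eta)$ and $GSQ=GS+O_p(\psi\eta)$, by \eqref{eq:elem}. Substituting these, \eqref{eq:k1} and \eqref{eq:k3} in \eqref{eq:N} proves (ii).

(iii) By \eqref{eq:P}, $P_k'P_l=a_k'Y'P_l/s_k+\hat U_k'\cK P_l/\hat\lambda_k$. The first term is $\bar\Gamma_{T,kl}+O_p(\omega/\lambda_r)$ by \eqref{eq:k3} and \eqref{eq:elem}. The second is $\hat U_k'\cK\cM Ya_l/(\hat\lambda_ks_l)+O_p(\rho^2)$, which is $O_p(\omega/\lambda_r)$ by \eqref{eq:k2}. Next, $I-QQ'=QP'PQ^{-1}=P'P+O_p(\rho\eta)$. Finally, \eqref{eq:P} and \eqref{eq:k1} give
\[
\cW'P=(\Psi_{T,W}-\Pi_T\Psi_{T,F})\Lambda^{-1}+O_p\{\omega/\lambda_r+1/(s\sqrt T)\},
\]
and the last claim follows from $\hat\cM U=U(I-QQ')-PQ'$.
\end{proof}

Call a factor model \emph{regular} if it has the following properties. Conditionally on a $\sigma$-field that determines $(F,B)$, the errors are independent and centered. Their largest conditional sub-Gaussian norm, $\max_t\|f_t\|$ and $\max_i\|b_i\|$ are all $\prec1$. Finally, $N\le T^M$, $\lambda_1=O_p(N)$ and $\rho=O_p(T^{-c})$.

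\begin{lem}[Residuals]\label{l:rows}
In a regular model, $\|D\|_F=O_p(\|\cE\|)$ and
\[
\max_t\|D_{t\cdot}\|\prec\sqrt{\psi/T},\qquad\max_t\|(\hat\cM U)_{t\cdot}\|\prec\sqrt{\rho/T},\qquad\max_{t,i}|\hat e_{ti}-e_{ti}|\prec\sqrt\rho .
\]
The wild bootstrap model $\hat F\hat B'+\hat E\odot\Xi$ is again regular.
\end{lem}

\begin{proof}
By (F1), $\cE\prec\sqrt\psi$. Hence $\hat s_k/s_k\to1$ in probability, and (F2) gives $P\prec\sqrt\rho$ and $(V'\hat V)^{-1}=O_p(1)$.

We use a leave-one-out argument, as in Abbe et al.\ (2020). All bounds below are uniform in $t$ and $i$, by sub-Gaussian tails and a union bound. Let $\tilde\cE$ be $\cE$ with row $t$ set to zero, and let $(\tilde U,\tilde S,\tilde V)$ be the leading triples of $USV'+\tilde\cE$. By independence, $\cE_{t\cdot}\tilde V\prec T^{-1/2}$. Also
\[
\tilde U_{t\cdot}=U_{t\cdot}SV'\tilde V\tilde S^{-1}=U_{t\cdot}(U'\tilde U-U'\tilde\cE\tilde V\tilde S^{-1})\prec T^{-1/2}.
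\]
So (F2) gives $\hat V\hat V'-\tilde V\tilde V'\prec\sqrt{\rho/T}$, and therefore $\cE_{t\cdot}\hat V\prec\sqrt{\psi/T}$.

From $P=\cM\cE\hat V\hat S^{-1}$ we get $P_{t\cdot}\prec\sqrt{\rho/T}$, and then $\hat U_{t\cdot}\prec T^{-1/2}$. From $\hat\cM\cX\hat V=0$ and $\hat\cE=\hat\cM\cX$ we get
\begin{equation}\label{eq:D}
\hat\cM US=-\hat\cM\cE\hat V(V'\hat V)^{-1},\qquad D=\hat\cM USV'-\hat U\hat U'\cE .
\end{equation}
These identities give both row bounds. They also give the Frobenius bound, since $D$ has rank at most $2r$.

Next, $\hat U'\cE_i=Q'U'\cE_i+P'\cE_i\prec T^{-1/2}+\sqrt\rho\prec\sqrt\rho$. Hence $D_{ti}=(\hat\cM U)_{t\cdot}b_i-\hat U_{t\cdot}\hat U'\cE_i\prec\sqrt{\rho/T}$ and $\hat b_i=Q'b_i+\hat U'\cE_i\prec1$. Thus $\hat f_t$, $\hat b_i$ and $\hat e_{ti}$ are uniformly $\prec1$, which proves the last claim.
\end{proof}

\begin{lem}[Wild bootstrap moments]\label{l:wild}
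Suppose Assumptions \ref{a:sig} and \ref{a:wild} hold, $\eta\to0$ and $\rho=O(T^{-c})$. Let $\Gamma=\E\Gamma_T$, $\Psi=\E\Psi_T$, and let $\Omega$ be the covariance matrix of $(\xi',\mathrm{vec}(g)')'$. Then $\max_t|\hat\epsilon_t|\prec1$. In both the original and the wild bootstrap sample, Assumptions \ref{a:ord} and \ref{a:clt} hold with $g$ included, and
\begin{equation}\label{eq:forms}
\|\Gamma_T-\Gamma\|+\|\Psi_T-\Psi\|/\psi=O_p(\eta)+O_\prec(T^{-1/2}),\qquad C_T\prec\psi/\sqrt T .
\end{equation}
\end{lem}

\begin{proof}
\emph{Moment bounds.} Let $A$ have independent centered entries with sub-Gaussian norms at most $L/\sqrt T$, and let $u,\tilde u,v,\tilde v$ be fixed unit vectors. Summing over independent entries, rows and columns, respectively,
\[
\E(u'Av)^2\le ML^2/T,\qquad\Var(v'A'A\tilde v)\le ML^4/T,\qquad\Var(u'AA'\tilde u)\le ML^4\psi/T .
\]
We also claim that $\E(u'AA'Av)^2\le ML^6\psi^2/T$. Write the form as $\sum u_tA_{tj}A_{t'j}A_{t'i}v_i$. The terms with $t'\ne t$ and $j\ne i$ are mutually orthogonal, so their sum has second moment at most $ML^6N/T^2$. The other terms sum to
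\[
\sum_tu_t\|A_{t\cdot}\|^2A_{t\cdot}v+\sum_iv_i\|A_i\|^2u'A_i-\sum_{t,i}u_tv_iA_{ti}^3 .
\]
Each of these three sums has independent terms and variance at most $ML^6\psi^2/T$. Each has mean $\sum u_tv_i\E A_{ti}^3=O(L^3\sqrt{\psi/T})$. This proves the claim.

\emph{Original sample.} These bounds and (F1) give Assumption~\ref{a:ord}(i) and \eqref{eq:forms}. Independence of $\epsilon$ and $E$ gives $\epsilon'Y=O_p(1)$ and $\epsilon'\cK(U,Y)=O_p(\psi)$, and hence Assumption~\ref{a:ord}(ii). The variance bounds make $\Omega$ well conditioned. Lyapunov's theorem gives Assumption~\ref{a:clt}, because $\max_t\|\cZ_{t\cdot}\|\to0$.

\emph{Residual variances.} The matrices $\Sigma_c=\E\cE'\cE$ and $\Sigma_\ell=\E\cE\cE'$ are diagonal, with $\Gamma=V'\Sigma_cV$ and $\Psi=\cZ'\Sigma_\ell U$. Their conditional bootstrap counterparts are $\hat\Sigma_c=\diag(\|\hat\cE_i\|^2)$ and $\hat\Sigma_\ell=\diag(\|\hat\cE_{t\cdot}\|^2)$. Bernstein's inequality and the row bound of Lemma~\ref{l:rows} give $\hat\Sigma_\ell-\Sigma_\ell\prec\psi/\sqrt T$.

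For the columns, Bernstein's inequality gives $\max_i|\|\cE_i\|^2-\Sigma_{c,ii}|\prec T^{-1/2}$. In addition,
\[
\|\hat\cE_i\|^2-\|\cE_i\|^2=b_i'(I-QQ')b_i-\|Q'U'\cE_i+P'\cE_i\|^2+2b_i'U'\hat\cM\cE_i .
\]
Uniformly in $i$, the first two terms are $O_p(\rho)+O_\prec(1/T)$. By $\hat\cM U=U(I-QQ')-PQ'$ and \eqref{eq:P}, the third is $O_p(\rho+\|Y'\cE_i\|/s)$. Write $Y'\cE_i=V_{i\cdot}'\|\cE_i\|^2+(Y-\cE_iV_{i\cdot})'\cE_i$. The first part is uniformly $O_p(1/s)$. The second is uniformly $\prec T^{-1/2}$, because its two factors are independent. Hence $\hat\Sigma_c-\Sigma_c=O_p(\rho)+O_\prec(T^{-1/2})$.

\emph{Bootstrap forms.} Substitute the expansions of $\hat U$ and $\hat V$ from Lemma~\ref{l:exp}(i). The terms linear in $\cE$ are controlled by $V'\Sigma_c\cE'U=O_p(T^{-1/2})$ and $\cZ'\Sigma_\ell Y=O_p(\psi/\sqrt T)$. We obtain
\[
\|\hat V'\hat\Sigma_c\hat V-\Gamma\|+\|\hat\cZ'\hat\Sigma_\ell\hat U-\Psi\|/\psi=O_p(\eta)+O_\prec(T^{-1/2}).
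\]
The two estimated matrices are the conditional means of $\Gamma_T^\dag$ and $\Psi_T^\dag$. The moment bounds, applied conditionally with $L=M\max|\hat e_{ti}|\prec1$, now give \eqref{eq:forms}. In particular, $Y^\dag=O_p(1)$. Also $\|\cE^\dag\|\le\|\cE\odot\Xi\|+\|D\|_F=O_p(\sqrt\psi)$.

\emph{Bootstrap scores.} By \eqref{eq:exact}, Lemma~\ref{l:exp}(iii) and independence, $\hat\delta-\delta_{\hat H_q}=O_p(\rho+T^{-1/2})$. By Lemma~\ref{l:rows}, the entries of
\[
\hat\epsilon-\epsilon=\sqrt T\hat\cM U\gamma-\hat Z(\hat\delta-\delta_{\hat H_q})
\]
are therefore uniformly $\prec\sqrt\rho$. So $\max_t|\hat\epsilon_t|\prec1$. Since $\|\epsilon^\dag\|=\|\hat\epsilon\|$ and $\epsilon^\dag$ is conditionally independent of $E^\dag$, Assumption~\ref{a:ord}(ii) follows as before, the logarithms being absorbed by $\rho=O(T^{-c})$.

Write $\epsilon^\dag=\hat\epsilon\odot\zeta$. In $\xi^\dag$ and $\sqrt T\hat\cZ'Y^\dag$, replace first the residuals by the true errors, and then $\hat U$ and $\hat V$ by $UQ$ and $VV'\hat V$. Each replacement has conditional root mean square $\prec\sqrt\rho$. Since $Q$ and $V'\hat V$ tend to $I$,
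\[
\xi^\dag=\cZ'(\epsilon\odot\zeta)+o_p(1),\qquad\sqrt T\hat\cZ'Y^\dag=\cZ'(E\odot\Xi)V+o_p(1)=O_p(1).
\]
Given the data, the leading terms of $(\xi^\dag,g^\dag)$ are sums of independent centered vectors, the largest of which is $\prec T^{-1/2}$. Their conditional covariance matrix is $\Omega+o_p(1)$, by Chebyshev's inequality. Lindeberg's theorem gives the conditional limit.
\end{proof}

In the last two lemmas a prime denotes the transpose without conjugation. Put $\cX_0=USV'$ and $\cL(A)=UU'A+\cM AVV'$.

\begin{lem}[Holomorphic extension of PCs]\label{l:hol}
There are $c,M$ depending only on $r$ with the following property. On $\{A\in\mathbb C^{T\times N}:\|A\|<cd\}$ there are holomorphic maps $U(A)$, $V(A)$ and diagonal $S(A)$, equal for real $A$ to the leading singular triples of $\cX_0+A$, such that
\begin{gather*}
(\cX_0+A)V(A)=U(A)S(A),\qquad(\cX_0+A)'U(A)=V(A)S(A),\\
U(A)'U(A)=V(A)'V(A)=I_r,\\
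\|U(A)-U\|+\|V(A)-V\|+\|S(A)-S\|/d\le M\|A\|/d .
\end{gather*}
The map $\cF(A)=U(A)S(A)V(A)'-\cX_0$ satisfies $\|\cF(A)-\cL(A)\|_F\le M\|A\|^2/d$ and $\|\cF(A)\|_F\le M\|A\|$.
\end{lem}

\begin{proof}
Consider the complex symmetric matrix $\big(\begin{smallmatrix}0&\cX_0+A\\(\cX_0+A)'&0\end{smallmatrix}\big)$. At $A=0$ it has the simple eigenvalue $s_k$, with unit eigenvector $x=(U_k',V_k')'/\sqrt2$, at distance at least $d$ from the rest of the spectrum. Integrate the Neumann series of its resolvent over the circle of radius $d/2$ about $s_k$, as in Kato (1995). This gives a holomorphic symmetric projector $\mathcal P$ of rank one, with $\|\mathcal P-xx'\|\le M\|A\|/d$. The associated eigenvalue is holomorphic and within $\|A\|$ of $s_k$.

Define column $k$ of $U(A)$ and $V(A)$ as the two blocks of $\sqrt2\,\mathcal Px/(x'\mathcal Px)^{1/2}$. The eigenvector equations give $S(A)U(A)'U(A)=V(A)'V(A)S(A)$ and the same identity with $U$ and $V$ interchanged. The diagonal entries of $S(A)^2$ are distinct and nonzero, so orthonormality follows.

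The derivation of \eqref{eq:D} uses only these algebraic relations. Writing $\hat U=U(A)$ and $\hat V=V(A)$, it gives
\[
\cF(A)=\hat U\hat U'A+(I-\hat U\hat U')A\hat V(V'\hat V)^{-1}V'.
\]
Both bounds follow in spectral norm. They hold in Frobenius norm because $\cF(A)$ and $\cL(A)$ have rank at most $2r$.
\end{proof}

\begin{lem}[Concentration and Gaussian comparison]\label{l:conc}
Let $\nn{A}$ be the maximum of $\|A\odot\Xi\|$ over a bounded number of fixed sign matrices $\Xi$. Let $\varphi$ be holomorphic with $|\varphi|\le M$ on $\{\nn{A}<a\}$, where $\psi/a^2=O(T^{-c})$ and $a+N\le T^M$. Let $A$ be real, with independent centered entries whose sub-Gaussian norms are at most $T^{-1/2}\log^MT$. Let $\cG$ have independent centered Gaussian entries with the same variances. If $\varphi_q$ is the Taylor polynomial of $\varphi$ at zero, of a sufficiently large fixed degree $q$, then
\[
\varphi(A)-\E\varphi_q(\cG)\prec1/(a\sqrt T).
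\]
The bound and the degree depend only on the constants in the hypotheses, so the lemma may be applied conditionally.
\end{lem}

\begin{proof}
By Cauchy's estimate, the homogeneous Taylor term of degree $k$ is bounded everywhere by $M(\nn{A}/a)^k$. By (F1), $\nn{A}/a\prec T^{-c/2}$. So $\varphi(A)-\varphi_q(A)\prec1/(a\sqrt T)$ for large $q$.

We also have $|\varphi_q(A)|\le M(1+\nn{A}/a)^q$ for all complex $A$. For $k\le3$, Cauchy's estimate bounds the $k$-th derivative of $\varphi_q$ at $A$, as a multilinear form in $\nn{\cdot}$, by
\begin{equation}\label{eq:der}
Ma^{-k}(1+\nn{A}/a)^q .
\end{equation}
By (F1), the last factor has bounded moments of every fixed order at all the matrices used below.

Partition the cells $(t,i)$ into $n=\max(N,T)\le T\psi$ blocks according to $t-i$ modulo $n$. Let $A_{[b]}$ keep the entries of $A$ in block $b$ and set the others to zero. A block has at most one cell in each row and column. Hence $\nn{A_{[b]}}$ is the largest absolute entry in the block, which is $\prec T^{-1/2}$ in every fixed moment norm.

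\emph{Mean.} Replace the blocks of $A$ by those of $\cG$ one at a time, as in Lindeberg's method (see Chatterjee, 2006). At each replacement, expand about the matrix in which that block is zero. The terms of order at most two have equal means. By \eqref{eq:der}, the remainder has mean $\prec(a\sqrt T)^{-3}$. Therefore
\[
|\E\varphi_q(A)-\E\varphi_q(\cG)|\prec n(a\sqrt T)^{-3}\le(\psi/a^2)/(a\sqrt T).
\]

\emph{Variance.} Apply the Efron--Stein inequality to the blocks, expand to first order about $A-A_{[b]}$, and use independence within each block. This gives
\[
\Var\varphi_q(A)\le\sum_b\E|\varphi_q(A)-\varphi_q(A-A_{[b]})|^2\prec\frac1T\sum_b\E\big\|\{\nabla\varphi_q(A-A_{[b]})\}_{[b]}\big\|_F^2+\frac{n}{a^4T^2}.
\]
Since $\nn{\cdot}\le\|\cdot\|_F$, \eqref{eq:der} gives
\[
\E\|\nabla\varphi_q(A)\|_F^2\le M/a^2,\qquad\E\|\nabla\varphi_q(A)-\nabla\varphi_q(A-A_{[b]})\|_F^2\prec1/(a^4T).
\]
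The blocks are disjoint, so $\Var\varphi_q(A)\prec1/(a^2T)+n/(a^4T^2)\prec1/(a^2T)$. Chebyshev's inequality completes the proof.
\end{proof}

\end{document}
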